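# Remote State Estimation over a Wearing Channel: The Price of Monotone Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote estimation of a linear Gaussian process over an acknowledged channel that degrades with time and use and can be renewed at the cost of downtime. Luo, Stamatakis, Simeone and Pappas stated that some optimal policy is monotone in the age of the channel. We disprove this statement and prove a quantitative replacement. We first give a necessary and sufficient condition for the optimal average cost to be finite. Under this condition, the best monotone policy costs at most 15 times the optimum. The factor improves asymptotically to $e/(e-1)$ when the renewal cost tends to infinity and the optimal cost stays bounded, with the process, transmission cost, wear per use and downtime held fixed. The constant $e/(e-1)$ is best possible.

## I. Introduction

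### A. Motivation and Contributions

Threshold policies are attractive in networked estimation because they are easy to store and to search over. A wearing channel complicates their design. Each transmission damages the link, waiting lets it age, and a repair leaves the receiver without updates.

Luo, Stamatakis, Simeone and Pappas [1] formulated this problem as a semi-Markov decision process (SMDP) whose state consists of the Age of Channel (AoC) and the Age of Information (AoI). They stated two theorems. The first asserts that an optimal policy of finite cost exists whenever the process can be stabilized over a channel that never wears. The second asserts that the optimal action moves from idle to transmit to renew as the AoC grows, and that the preference for transmitting over idling grows with the AoI.

Neither theorem holds as stated. We determine what is true in the same model, with no assumption on the shape of the nonincreasing wear profile.

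- We give a closed-form necessary and sufficient condition for finite cost, under which an optimal stationary policy exists (Theorem 1). The numerical example of [1], at decay rate $0.05$, violates this condition.
- We give an instance in which every AoC-monotone policy is strictly suboptimal (Proposition 2).
- Our main result bounds the loss from imposing both structural properties asserted in [1] (Theorem 2). The loss is at most a factor of 15 in every instance of finite cost. In the rare-renewal limit described in the abstract, the worst-case factor is exactly $e/(e-1)\approx1.58$.

### B. Related Work

Stability conditions are known for i.i.d. and Markov packet losses [2], [3], and threshold scheduling is optimal for i.i.d. losses [4]. Use-dependent losses are studied in [5], [6]. Recent threshold theorems cover hybrid channels [7] and restart problems [8]. These models do not combine natural aging, wear and renewal downtime.

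The closest works are [1] and its predecessor [9], which treats a finite model with tokens. In the numerical results of [9], waiting reappears at the highest deterioration levels. We know of no earlier approximation guarantee for monotone policies on a wearing channel.

Several of our tools are classical. The existence proof uses the vanishing discount method [10] and the monotonicity induction of [1, Prop. 1]. Control limits for replacement go back to Derman [11]. A subsidy per time slot is the device behind Whittle's index [12], and potential functions yield constant-factor guarantees for restless bandits in [13]. The constant $e/(e-1)$ is familiar from rent-or-buy problems [14].

## II. System Model and Problem Formulation

### A. System Setup

We use the model of [1].

*1) Process and sensor:* The state $\mathbf x[k]\in\mathbb R^l$ and the measurement obey
$$\mathbf x[k+1]=\mathbf A\mathbf x[k]+\mathbf w[k],\qquad \mathbf y[k]=\mathbf C\mathbf x[k]+\mathbf v[k].$$
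The noises are independent, i.i.d. and zero-mean Gaussian, with covariances $\mathbf Q\succeq0$ and $\mathbf R\succ0$. The pair $(\mathbf A,\mathbf C)$ is observable and $(\mathbf A,\sqrt{\mathbf Q})$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}$. We write $r=\rho^2(\mathbf A)$ for the squared spectral radius.

*2) Receiver:* At AoI $\delta\ge1$, the mean-square error is
$$f(\delta)=\operatorname{Tr}\Big(\mathbf A^\delta\bar{\mathbf P}(\mathbf A^\top)^\delta+\sum_{i=0}^{\delta-1}\mathbf A^i\mathbf Q(\mathbf A^\top)^i\Big).$$
Throughout, $\kappa$ denotes a positive finite constant that may change from line to line.

**Lemma 1.** The function $f$ is positive and nondecreasing. For each $\hat r>\max\{r,1\}$ there is $\kappa$ such that
$$f(\delta+j)\le\kappa\,\hat r^{\,j}f(\delta),\qquad f(\delta)\ge r^\delta/\kappa\qquad(\delta\ge1,\ j\ge0).$$

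*Proof.* Monotonicity is [1, Lemma 1], taken from [4], and $f(1)\ge\operatorname{Tr}\mathbf Q>0$. The first bound follows from Gelfand's formula and
$$f(\delta+j)\le\|\mathbf A^j\|^2f(\delta)+\operatorname{Tr}\mathbf Q\sum_{i<j}\|\mathbf A^i\|^2.$$
For the second, let $\mathbf W\succ0$ be the $l$-step controllability Gramian. For $\delta>l$, the last $l$ terms in the definition of $f$ contribute at least $\lambda_{\min}(\mathbf W)r^{\delta-l}$. ∎

*3) Wearing channel:* A transmission at AoC $\tau\ge1$ succeeds with probability $\theta(\tau)$, where $\theta$ is nonincreasing and $\theta(1)>0$. Put $q=1-\theta$. Acknowledgments are instantaneous and error-free. The integers $D\ge2$ and $R\ge2$, denoted $\tau_{\rm D}$ and $\delta_{\rm R}$ in [1], are the wear per transmission and the renewal downtime. The energy costs are $E_{\rm T},E_{\rm R}\ge0$. In state $s=(\tau,\delta)$, the actions are as follows.

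| Action $u$ | Cost $c(s,u)$ | Slots $\ell(u)$ | Next state $s'$ |
|---|---|---|---|
| $0$, idle | $f(\delta)$ | $1$ | $(\tau+1,\delta+1)$ |
| $1$, transmit | $f(\delta)+E_{\rm T}$ | $1$ | $(\tau+D,1)$ w.p. $\theta(\tau)$, otherwise $(\tau+D,\delta+1)$ |
| $2$, renew | $c_{\rm R}(\delta)=E_{\rm R}+\sum_{i=0}^{R-1}f(\delta+i)$ | $R$ | $(1,\delta+R)$ |

A *delivery* is a successful transmission. Deliveries cut the sequence of decision epochs into *periods*, and renewals cut it into *lifetimes*. A function of $s$ is *nondecreasing* if it is so in both coordinates.

### B. Problem Formulation

For a policy $\pi$ and an initial state $s$, let $\mathsf C_T$, $\mathsf L_T$ and $\mathsf N_T$ be the expected cost, duration and number of renewals in the first $T$ epochs. The objective is
$$J^\pi(s)=\limsup_{T\to\infty}\mathsf C_T/\mathsf L_T .$$
Its infimum over all history-dependent, possibly randomized policies is $J^*$. Theorem 1 shows that $J^*$ does not depend on $s$.

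**Definition 1.** A stationary deterministic policy $\pi$ is *AoC-monotone* if $\pi(\tau,\delta)$ is nondecreasing in $\tau$. It is *monotone* if, in addition, $\pi(\tau,\delta)=1$ implies $\pi(\tau,\delta')\ne0$ for all $\delta'>\delta$. Let
$$J^{\rm m}=\inf_{\pi\text{ monotone}}\ \sup_sJ^\pi(s).$$

The two parts of [1, Thm. 2] would together give $J^{\rm m}=J^*$.

## III. Main Results

### A. Existence of an Optimal Policy

The condition in [1, Thm. 1] is $r(1-\theta_{\max})<1$, where $\theta_{\max}$ is the best channel reliability. It overlooks the growth of the error during repeated renewals. The relevant quantity is
$$\sigma=r^R\prod_{j=0}^\infty\min\{1,\ r\,q(1+jD)\}.$$

**Theorem 1.**

i. If $\sigma\ge1$, then $J^\pi(s)=\infty$ for every $\pi$ and $s$.

ii. If $\sigma<1$, there are a constant $\lambda$ and a nondecreasing function $V$, with $-\kappa\le V(\tau,\delta)\le\kappa f(\delta)$, such that
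$$V(s)=\min_uQ(s,u),\qquad Q(s,u)=c(s,u)-\lambda\ell(u)+\mathbb EV(s').\tag{1}$$
Moreover $J^*=\lambda$, and every stationary policy attaining the minimum is optimal. The same holds for the problem without the idle action.

*Proof.* See Appendix I. ∎

### B. Monotonicity Properties

Part of the structure asserted in [1] holds exactly.

**Proposition 1.** Let $\sigma<1$.

i. If renewal attains the minimum in (1) at $(\tau,\delta)$, it does so at $(\tau',\delta)$ for all $\tau'\ge\tau$. This also holds for the problem without the idle action.

ii. Idling does not attain the minimum at any state with $f(\delta)>J^*$.

*Proof.* Part (i) holds because $V$ is nondecreasing and $Q(s,2)$ does not depend on $\tau$. For (ii), $Q(s,0)\ge f(\delta)-\lambda+V(s)$. ∎

Below the renewal threshold, however, idling may have to follow transmitting.

**Proposition 2.** Let $\mathbf A=10$, $\mathbf C=\mathbf Q=\mathbf R=1$ and $D=R=2$. Let $\theta(\tau)=1$ for $\tau\le3$ and $\theta(\tau)=0$ otherwise. Put $E_{\rm T}=E=f(5)/2$ and $E_{\rm R}=7E$. Then $J^*\le1.82E$, whereas $J^\pi(s)\ge2E$ for every AoC-monotone $\pi$ and every $s$.

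*Proof.* See Appendix II. ∎

*Remark.* The submodularity in $(\tau,u)$ asserted in [1] also fails for smooth wear. Suppose that $\sigma<1$, $f$ is unbounded, $E_{\rm T}>0$ and $\theta(\tau)\to0$. As $\tau\to\infty$, $V(\tau,\delta)$ increases to a limit not exceeding $Q(s,2)$, so $Q(s,1)-Q(s,0)\to E_{\rm T}$. If this difference were nonincreasing in $\tau$, it would be positive everywhere. The optimal policy would then never transmit, contradicting $J^*<\infty$.

Our main theorem bounds what monotonicity can cost.

**Theorem 2.**

i. If $\sigma<1$, then $J^{\rm m}\le15\,J^*$.

ii. Fix the process and sensor, $E_{\rm T}$, $D$ and $R$. Consider any sequence of instances in which $E_{\rm R}\to\infty$ and $J^*$ stays bounded, with $\theta$ allowed to vary. Then
$$\limsup\frac{J^{\rm m}}{J^*}\le\frac e{e-1}.$$

iii. For every $\varepsilon>0$ there is a sequence as in (ii), with $\rho(\mathbf A)=1$, along which $\liminf J^{\rm m}/J^*\ge e/(e-1)-\varepsilon$.

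*Proof.* See Appendices IV–VI. ∎

In (ii), an optimal policy renews at rate at most $J^*/E_{\rm R}\to0$, which is why we call this the rare-renewal limit.

### C. A Structure-Aware Policy

Both upper bounds rest on one construction. The sensor receives a budget $g$ per slot and idles for as long as a delivery remains affordable.

Fix $0<g<\sup f$. The budget saved by idling from AoI $1$ to AoI $\delta$ is
$$b(\delta)=\sum_{i=1}^{\delta-1}\big(g-f(i)\big).$$
This function is concave, vanishes at $1$, and tends to $-\infty$. For a function $U$ of the state, put
$$B_1U(s)=f(\delta)+E_{\rm T}-g+q(\tau)U(\tau+D,\delta+1),$$
$$B_2U(s)=c_{\rm R}(\delta)-gR+U(1,\delta+R).$$
Call $U$ a *certificate* if it is finite, nonnegative and nondecreasing, and $U\ge\min\{B_1U,B_2U\}$. The *greedy action* is to renew if $B_2U\le B_1U$ and to transmit otherwise.

For a certificate $U$, define the nonincreasing functions
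$$n(\tau)=\max\{\delta:U(\tau,\delta)\le b(\delta)\},\qquad m(\tau)=(n(\tau)-1)^+,$$
with $\max\emptyset=0$. The *budget policy* $\pi_g$ acts as follows in state $(\tau,\delta)$.

1. If $\delta\le m(\tau+1)$, idle.
2. If $\delta=1$ and $n(\tau)=0$, renew. We call this renewal *forced*.
3. Otherwise, take the greedy action.

Its performance depends on
$$\bar m=m(1),\qquad K=c_{\rm R}(1)+U(1,1+R),\qquad \Psi=\sum_{\tau\ge1}\nu(\tau),$$
where
$$\nu(\tau)=\mathbf 1\{n(\tau)\ge1\}\,\frac{1+\theta(\tau)m(\tau+1)}{D+\theta(\tau)m(\tau+1)}.$$
The function $\nu$ is nonincreasing. It measures elapsed time per unit of AoC, so $\Psi$ measures the length of a lifetime.

**Lemma 2.** The policy $\pi_g$ is monotone. If $\Psi\in(0,\infty]$, then from every initial state, as $T\to\infty$,
$$\mathsf C_T\le\Big(g+\frac K\Psi\Big)\mathsf L_T+\Big(2g+\frac K\Psi\Big)\bar m\,\mathsf N_T+O(1).\tag{2}$$

*Proof.* See Appendix III. ∎

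## IV. Numerical Example

The example in [1] has $\rho(\mathbf A)=1.1$, $D=15$, $R=30$ and, at decay rate $0.05$, $\theta(\tau)=0.99e^{-0.05\tau}$. It satisfies the condition of [1, Thm. 1], since $r(1-\theta_{\max})=0.0121$.

The factors $rq(1+15j)$ for $j=0,1,2,3$ are approximately $0.0705$, $0.672$, $0.956$ and $1.090$. Hence
$$\sigma\approx0.0453\times1.21^{30}\approx13.8,$$
and every policy has infinite average cost. The dynamic programs in [1] truncate both ages at 100 and cannot detect this. With the other parameters unchanged, the optimal cost is finite exactly when $R\le16$.

## V. Conclusions

Monotone scheduling over a wearing channel can be suboptimal, but it is within a universal factor of the optimum whenever the optimum is finite. The worst-case factor is exactly $e/(e-1)$ in the rare-renewal limit. Over all instances it lies between $e/(e-1)$ and $15$, and we have not determined its exact value.

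## Appendix I: Proof of Theorem 1

If $r\le1$, then $\sigma<1$ because $q(1)<1$. If $r>1$, then $\sigma=\inf_{n\ge0}r^{n+R}\prod_{j<n}q(1+jD)$ because $q$ is nondecreasing. Thus $\sigma<1$ if and only if some $n\ge1$ and $\hat r>\max\{r,1\}$ satisfy
$$\hat r^{\,n+R}\prod_{j<n}q(1+jD)<1.\tag{3}$$

*Part (i).* Here $r>1$. Take a window of $j$ slots, and condition on the past and on the policy's randomization. Until a delivery occurs, the actions in the window follow a fixed sequence.

Renewals split the transmissions of this sequence into groups. A group of $n$ transmissions fails entirely with probability at least $\prod_{i<n}q(1+iD)\ge r^{-n-R}$. Consecutive groups are separated by at least $R$ slots. So the window has no delivery with probability at least $r^{-j-R}$.

The AoI $\delta[k]$ in slot $k$ therefore satisfies
$$\mathbb E\,r^{\delta[k]}\ge\sum_{j=1}^k(r^{j+1}-r^j)r^{-j-R}=k(r-1)r^{-R}.$$
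The first $T$ epochs cover the first $T$ slots. By Lemma 1, $\mathsf C_T$ grows at least quadratically, while $\mathsf L_T\le RT$.

*Part (ii).* With $n$ as in (3), the *recovery procedure* repeats one renewal followed by $n$ transmissions until a delivery occurs. By Lemma 1 and (3), its expected cost from $(\tau,\delta)$ is at most
$$\kappa\big(E_{\rm R}+E_{\rm T}+f(\delta)\big).\tag{4}$$
It ends in $s^\circ=(1+D,1)$ with probability at least $\theta(1)$. By repeating it, we reach $s^\circ$ after at least one epoch, at expected cost at most $\kappa f(\delta)$.

Let $V_\alpha$ be the optimal cost with discount factor $\alpha<1$ per slot. It is the limit of value iteration started from zero, and
$$V_\alpha(s)=\min_u\big[c(s,u)+\alpha^{\ell(u)}\mathbb EV_\alpha(s')\big].$$
Each iterate is nondecreasing. For the transmit action this holds because a larger $\tau$ also moves probability from AoI $1$ to AoI $\delta+1$. Hence $V_\alpha$ is nondecreasing. Repeated recovery gives
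$$(1-\alpha)V_\alpha(s^\circ)\le\kappa,\qquad V_\alpha(s)-V_\alpha(s^\circ)\le\kappa f(\delta).$$

For a lower bound, start from $(1,1)$. Within $D+R$ slots, every policy either reaches AoC at least $1+D$ or completes a renewal. At that point $V_\alpha\ge V_\alpha(s^\circ)-c_{\rm R}(1)$, by monotonicity and $V_\alpha(s^\circ)\le c_{\rm R}(1)+V_\alpha(1,1+R)$. Thus
$$V_\alpha(s)\ge V_\alpha(1,1)\ge\alpha^{D+R}V_\alpha(s^\circ)-c_{\rm R}(1)\ge V_\alpha(s^\circ)-\kappa .$$

Along a subsequence $\alpha\uparrow1$, we have $(1-\alpha)V_\alpha(s^\circ)\to\lambda$ and $V_\alpha-V_\alpha(s^\circ)\to V$ pointwise. Each action has at most two successors, so the limits satisfy (1).

Summing (1) gives
$$\mathsf C_T-\lambda\mathsf L_T\ge V(s_0)-\mathbb EV(s_T)$$
for every policy, with equality for a minimizing one. Since $V\ge-\kappa$, a minimizing policy has cost at most $\lambda$. Conversely, if $J^\pi(s_0)<\infty$, then $\sum_{t<T}\mathbb Ef(\delta_t)=O(T)$. So $\mathbb EV(s_T)\le\kappa\,\mathbb Ef(\delta_T)$ is bounded along a subsequence, and $J^\pi(s_0)\ge\lambda$. No step requires the idle action to be available. ∎

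## Appendix II: Proof of Proposition 2

We have $f(\delta+1)=100f(\delta)+1$, so $f(4)\le E/50$. Transmit at $(1,4)$, transmit at $(3,1)$, idle at $(5,1)$ and renew at $(6,2)$. This cycle lasts five slots and costs at most $9E+5f(4)\le9.1E$. Hence $J^*\le1.82E$.

Let $\pi$ be AoC-monotone. Its trajectory is deterministic. Every slot with AoI at least $5$ costs at least $2E$, so we may assume that there are infinitely many deliveries. Define the *surplus* of a period as its cost minus $2E$ times its length. The surplus is at least the energy spent minus $2E\min\{4,\text{length}\}$.

Discard the first period. All others start at $(\tau,1)$ with $\tau\in\{3,4,5\}$. A period with a renewal spends at least $8E$ and has nonnegative surplus. The only period without a renewal is a single transmission at $(3,1)$, with surplus at least $-E$.

Suppose this short period occurs. Then $\pi(3,1)=1$, so $\pi(4,1)\ne0$ and $\pi(5,1)\ne0$. The preceding period ends with a delivery at AoC $1$. Unless it is the discarded one, it therefore starts at $(4,1)$ or $(5,1)$ and contains a renewal. If it contains a failed transmission or a second renewal, its surplus is at least $E$. Otherwise it consists of one renewal and one transmission, lasts three slots, and has surplus at least $2E$.

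The cumulative surplus is thus bounded below, and $J^\pi(s)\ge2E$. ∎

## Appendix III: Proof of Lemma 2

The idle set of $\pi_g$ is closed under decreasing either coordinate. For fixed $\delta$, both conditions for renewal persist as $\tau$ increases. Hence $\pi_g$ is monotone. Let $\mathsf F_T$ be the expected number of forced renewals in the first $T$ epochs.

*Step 1: Cost.* Define
$$\Phi(\tau,\delta)=g\,m(\tau)+\begin{cases}b(\delta),&\delta\le m(\tau)+1,\\ U(\tau,\delta),&\text{otherwise.}\end{cases}$$
Since $b$ is concave and $b(m(\tau)+1)\ge0$, we have $\Phi\ge0$. We bound the drift
$$\Delta=c(s,u)-g\ell(u)+\mathbb E\Phi(s')-\Phi(s).$$

At an idle epoch, $\Delta=g\,(m(\tau+1)-m(\tau))\le0$.

At a greedy epoch, $\delta\ge m(\tau+1)+1$, and we claim that
$$\Phi(s)\ge U(s)+g\,m(\tau+1).\tag{5}$$
This is clear if $\delta>m(\tau)+1$. Otherwise $n(\tau)=m(\tau)+1$, because the epoch is not forced. Then
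$$U(s)\le b(n(\tau))\le b(\delta)+g\,(n(\tau)-\delta)\le b(\delta)+g\,(m(\tau)-m(\tau+1)),$$
which proves (5).

For a transmission, (5) gives $\Delta=B_1U(s)+g\,m(\tau+D)-\Phi(s)\le0$.

For a renewal, $\Phi(1,\delta+R)\le U(1,\delta+R)+2g\bar m$, so $\Delta\le B_2U(s)+2g\bar m-\Phi(s)$. This is at most $2g\bar m$ for a greedy renewal and at most $K+2g\bar m$ for a forced one. Summing,
$$\mathsf C_T\le g\mathsf L_T+K\mathsf F_T+2g\bar m\mathsf N_T+\Phi(s_0).\tag{6}$$
If $\Psi=\infty$, there are no forced renewals and (2) follows. Assume now that $\Psi<\infty$.

*Step 2: Time.* Put $\omega(\tau)=(1-\nu(\tau))\,m(\tau+1)$. Then
$$\theta(\tau)\omega(\tau)\le D\nu(\tau)\le1+\theta(\tau)\omega(\tau).\tag{7}$$
Indeed, the right inequality is an equality if $n(\tau)\ge1$, and $\omega(\tau)=\nu(\tau)=0$ otherwise.

Let $z_1<z_2<\cdots$ be the AoC values at which the deliveries of one lifetime occur. Let $y_i$ be the AoC at the first non-idle epoch after delivery $i$, so that $z_i<y_i\le z_{i+1}$. In between, the policy idles at least $m(y_i+1)$ times, always with $1-\nu(\tau)\ge1-\nu(z_i)$. Hence, within this lifetime,
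$$\sum_{\rm idle}(1-\nu)\ge\sum_i\omega(z_i)-\sum_i\big[m(z_i+1)-m(y_i+1)\big]\ge\sum_i\omega(z_i)-\bar m .$$
The lifetime cut off by the horizon loses at most a further $\bar m$.

The expected sum of $\omega$ over deliveries equals the expected sum of $\theta\omega$ over transmissions. Counting one slot for each idle epoch and each transmission, (7) gives
$$\mathsf L_T\ge\mathbb E\Big[\sum_{\rm idle}\nu+\sum_{\rm transmit}D\nu\Big]-\bar m(\mathsf N_T+2).$$
Since $\nu$ is nonincreasing, a lifetime that starts at AoC $1$ and ends in a forced renewal contributes at least $\Psi$ to the bracket. Thus $\Psi(\mathsf F_T-1)\le\mathsf L_T+\bar m(\mathsf N_T+2)$. Substituting in (6) proves (2). ∎

## Appendix IV: Proof of Theorem 2(i)

Write $\lambda=J^*>0$ and $g=2.5\lambda$. Suppose that $J^{\rm m}>15\lambda$. Always idling is monotone, so $g<\sup f$.

*Step 1: A certificate.* A *word* is an infinite sequence of actions, executed from a given state until the first delivery. Its *reduced cost* is its expected total cost with $f$ replaced by $(f-g)^+$. Lowering the initial state, or deleting finitely many idle actions, cannot raise the reduced cost. Indeed, each remaining action then occurs at no larger AoC and AoI, and is reached with no larger probability.

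Let $U(s)$ be the infimum of the reduced cost over words without idling. It is nonnegative and nondecreasing, and it is finite by (4). Conditioning on the first action gives $U\ge\min\{B_1U,B_2U\}$. So $U$ is a certificate.

*Step 2: A bound on $\bar m$.* Suppose $\bar m\ge1$, and put $a=\max\{1,\bar m+1-R\}$. Consider the monotone policy that idles for $\delta<a$, renews at $\delta=a$, and is greedy for $\delta>a$.

Use the potential equal to $b(\delta)$ for $\delta\le a$ and to $U(s)$ otherwise. The drift, defined as in Appendix III, is nonpositive except at $\delta=a$, where it equals
$$E_{\rm R}+U(1,a+R)-b(a+R).$$
If $\bar m\le R$, then $a=1$ and this is at most $K$. If $\bar m>R$, then $a+R=n(1)$ and it is at most $E_{\rm R}\le K$.

Epochs with $\delta=a$ are at least $a+R>\bar m$ slots apart. The policy therefore costs at most $g+K/\bar m$, and at most $g+E_{\rm R}/\bar m$ if $\bar m>R$. Since $J^{\rm m}-g>12.5\lambda$,
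$$12.5\lambda\bar m\le K,\qquad\text{and}\qquad \bar m\le R\ \text{ or }\ 12.5\lambda\bar m\le E_{\rm R}.\tag{8}$$
These statements also hold if $\bar m=0$.

*Step 3: A bound on $\Psi$.* We prove that
$$1\le\frac1{15}+\frac\lambda g+\frac{\lambda(\Psi+2\bar m)}K.\tag{9}$$
We may assume $\Psi<\infty$. Run a policy $\pi^*$ that minimizes (1) for $k$ periods, starting from $s^\circ$. Let $\zeta$ be the number of epochs used, and let $\mathsf C$ and $\mathsf L\ge k$ be the expected cost and duration.

Summing (1) up to $\min\{\zeta,T\}$ bounds the expected cost by $\lambda$ times the expected duration plus $\kappa$. All but a bounded number of slots in each period cost more than $g>\lambda$. Letting $T\to\infty$, we conclude that $\mathsf L<\infty$ and
$$\mathsf C\le\lambda\mathsf L+\kappa,\tag{10}$$
with $\kappa$ independent of $k$.

Call an idle epoch *covered* if $\delta\le m(\tau)$. We bound the three components of $\mathsf L$.

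*(a) Transmission and renewal slots.* Let $(\lambda^0,V^0)$ solve (1) without the idle action. By Proposition 1(i), that problem has a monotone optimal policy, so $\lambda^0>15\lambda$. As $V^0$ is nondecreasing, all three actions satisfy
$$V^0(s)\le c(s,u)-\lambda^0\ell(u)\mathbf 1\{u\ne0\}+\mathbb EV^0(s').$$
Sum this under $\pi^*$ up to $\min\{\zeta,T\}$. The terminal term is at most $\kappa f(1)+\kappa\,\mathbb E[f(\delta_T);T<\zeta]$. The last expectation tends to zero, because its sum over $T$ is at most $\mathsf C$. Hence the expected non-idle time is at most $(\mathsf C+\kappa)/(15\lambda)$.

*(b) Uncovered idle slots.* Condition on the first uncovered idle epoch of a period, in state $(\tau,\delta)$. From there $\pi^*$ follows a word. By Proposition 1(ii), this word idles at finitely many AoI values $\delta=\delta_1<\dots<\delta_j$, and $f(\delta_j)\le\lambda<g$. Let $P_i$ be the probability of reaching the $i$th of them.

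Delete these idle actions and start the resulting word at $(\tau,\delta+j)$. Every remaining action occurs at no larger AoC, so it is reached with no larger probability. Actions after the last deleted one keep their AoI. Earlier actions occupy AoI values at most $\delta_j$, where $(f-g)^+=0$. So the reduced cost does not increase.

Since $\delta+j>n(\tau)$, the reduced cost of the original word is at least
$$U(\tau,\delta+j)>b(\delta+j)\ge\sum_{i=1}^j\big(g-f(\delta_i)\big)\ge\sum_{i=1}^jP_i\big(g-f(\delta_i)\big).$$
The middle inequality uses $\delta+i-1\le\delta_i$ and the nonnegativity of every term of $b(\delta+j)$.

The true cost exceeds the reduced cost by at least $\sum_iP_if(\delta_i)$, so it is at least $g\sum_iP_i$. Summing over periods, the expected number of uncovered idle slots is at most $\mathsf C/g$.

*(c) Covered idle slots.* Group the periods into *runs*, ending a run with each period that contains a renewal. From the first renewal of a period, the conditional expected remaining cost is at least $c_{\rm R}(\delta)+U(1,\delta+R)\ge K$. The expected number of runs is therefore at most $\mathsf C/K+1$.

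Consider a run starting at AoC $z_0+D$, where $z_0\ge1$. Let its renewal-free periods end with deliveries at AoC values $z_1<z_2<\cdots$. Period $i$ has at most $m(z_{i-1}+1)$ covered idle slots, each with $1-\nu(\tau)\le1-\nu(z_i)$. The sum of $1-\nu$ over them is at most
$$\omega(z_i)+m(z_{i-1}+1)-m(z_i+1).$$
The differences telescope to at most $\bar m$. The final period of the run has at most $\bar m$ covered idle slots. So the run has at most
$$\sum_{\rm idle}\nu+\sum_i\omega(z_i)+2\bar m$$
covered idle slots, where both sums involve only epochs before its first renewal.

In expectation, (7) bounds the second sum by $\sum_{\rm transmit}D\nu$ over those same epochs. To such an epoch, at AoC $\tau$ and advancing the AoC by $d\in\{1,D\}$, assign the integers $\tau-D+1,\dots,\tau-D+d$. These sets are disjoint and lie in $[1,\tau]$. Since $\nu$ is nonincreasing, each run has
$$\sum_{\rm idle}\nu+\sum_{\rm transmit}D\nu\le\Psi.$$
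The expected number of covered idle slots is thus at most $(\Psi+2\bar m)(\mathsf C/K+1)$.

Adding (a)–(c), using (10), dividing by $\mathsf L$ and letting $k\to\infty$ proves (9).

*Step 4: Conclusion.* By (8) and (9),
$$\frac{\lambda\Psi}K\ge1-\frac1{15}-\frac25-\frac4{25}=\frac{28}{75},$$
so $K/\Psi<2.7\lambda$. Now run $\pi_g$. We have $R\mathsf N_T\le\mathsf L_T$ and $E_{\rm R}\mathsf N_T\le\mathsf C_T$. Hence (2) and (8) give
$$\mathsf C_T\le5.2\lambda\mathsf L_T+7.7\lambda\max\Big\{\mathsf L_T,\frac{\mathsf C_T}{12.5\lambda}\Big\}+O(1).$$
From every initial state, the cost of $\pi_g$ is therefore at most $\max\{12.9,\ 5.2/0.384\}\lambda<14\lambda$. This contradicts $J^{\rm m}>15\lambda$. ∎

## Appendix V: Proof of Theorem 2(ii)

Write $\Lambda=E_{\rm R}$, and let $\theta_\Lambda$ be the corresponding profile. Pass to a subsequence that attains the limsup and along which $J^*\to\lambda_*\ge f(1)$ and $J^{\rm m}\to J$. Here $J<\infty$ by part (i), and $J\le\sup f$ because always idling is monotone. By Helly's selection theorem, we may also assume that $\theta_\Lambda(\lceil x\Lambda\rceil)\to\vartheta(x)$ for every $x>0$.

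Consider a channel with constant reliability $p>0$, and the rule that transmits exactly when $\delta\ge d$. One period has expected cost, duration and wear
$$X_d(p)=\sum_{i=1}^{d-1}f(i)+\sum_{j\ge0}(1-p)^j\big(f(d+j)+E_{\rm T}\big),$$
$$Y_d(p)=d-1+\frac1p,\qquad Z_d(p)=d-1+\frac Dp .$$
Define
$$\mu_g(p)=\sup\Big\{\frac{Y_d(p)}{Z_d(p)}:X_d(p)<gY_d(p)\Big\},\qquad\psi(g)=\int_0^\infty\mu_g(\vartheta(x))\,dx,$$
with $\sup\emptyset=0$ and $\mu_g(0)=0$.

The ratio $Y_d/Z_d$ is nondecreasing in $p$. The ratio $X_d/Y_d$ is nonincreasing in $p$, because it averages the nondecreasing function $f(i)+E_{\rm T}\mathbf 1\{i\ge d\}$ with weights $(1-p)^{(i-d)^+}$. So $\mu_g$ is nondecreasing.

We prove two claims.

(A) If $0<g<J$, then $\psi(g)\le1/(J-g)$.

(B) If $0<\lambda<\sup f$ and $\int_0^\lambda\psi(g)\,dg<1$, then $\lambda_*\ge\lambda$.

They imply the result. For $0<\lambda<(1-1/e)J$, claim (A) gives $\int_0^\lambda\psi\le\ln\frac J{J-\lambda}<1$. Claim (B) then yields $\lambda_*\ge(1-1/e)J$.

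*Proof of (A).* Assume $\psi(g)>0$. Iterate $U\mapsto(\min\{B_1U,B_2U\})^+$ from zero. The iterates increase, are nondecreasing in the state, and are bounded by the expected cost of any word without idling. Their limit $U$ is a fixed point, and hence a certificate.

Take $0<x<x'$ and $d$ such that $p=\vartheta(x')>0$ and $X_d(p)<gY_d(p)$. By Lemma 1, $r(1-p)<1$ and $X_d$ is continuous at $p$. Choose $p'\in(0,p)$ and $\hat r>\max\{r,1\}$ with $\hat r(1-p')<1$ and $X_d(p')<gY_d(p')$.

For large $\Lambda$, we have $\theta_\Lambda\ge p'$ on $[1,x'\Lambda]$. So (3) holds uniformly in $\Lambda$ for one fixed $n$. By (4), $U(\tau,\delta)\le\kappa(\Lambda+f(\delta))$ with $\kappa$ independent of $\Lambda$.

Put
$$\beta_\delta=\sum_{j\ge0}(1-p')^j\big(f(\delta+j)+E_{\rm T}-g\big).$$
Then $\beta_\delta\ge-g/p'$ and $f(\delta)+E_{\rm T}-g\le p'\beta_\delta$. Fix $\delta$, and let $k=\lceil\sqrt\Lambda\rceil$ and $H=\kappa(\Lambda+f(\delta+k))+g/p'$. For $\tau\le\lceil x\Lambda\rceil+1$ and large $\Lambda$, backward induction using $U\le(B_1U)^+$ gives
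$$U(\tau+jD,\delta+j)\le\big(\beta_{\delta+j}+(1-p')^{k-j}H\big)^+,\qquad 0\le j\le k.$$
Since $(1-p')^kH\to0$,
$$U(\tau,\delta)\le(\beta_\delta+o(1))^+.\tag{11}$$

Taking $(\tau,\delta)=(1,1+R)$ shows that $K=\Lambda+O(1)$.

Next, $\beta_d-b(d)=X_d(p')-gY_d(p')<0$. Also $b(d)\ge0$, since otherwise $f(d)>g$ and $\beta_d>0>b(d)$. So (11) gives $n(\lceil x\Lambda\rceil+1)\ge d$ for large $\Lambda$. It follows that $\liminf\nu(\lceil x\Lambda\rceil)\ge Y_d(p)/Z_d(p)$. Taking the supremum over $d$,
$$\liminf\nu(\lceil x\Lambda\rceil)\ge\mu_g(\vartheta(x'))\qquad\text{for all }x'>x.$$

We have $\Psi/\Lambda=\int_0^\infty\nu(\lceil x\Lambda\rceil)\,dx$. Apply Fatou's lemma with $x'=x+\eta$ and let $\eta\downarrow0$ to obtain $\liminf\Psi/\Lambda\ge\psi(g)$.

Finally, $\bar m$ is bounded in $\Lambda$ because $b\to-\infty$, and $\mathsf N_T\le\mathsf C_T/\Lambda$. Lemma 2 gives $J\le g+1/\psi(g)$, which is (A).

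*Proof of (B).* Put $v(p)=\int_0^\lambda\mu_g(p)\,dg\le\lambda$. This function is nondecreasing, and $\int_0^\infty v(\vartheta(x))\,dx<1$. Since $\mu_g\ge Y_d/Z_d$ for $g>X_d/Y_d$,
$$X_d(p)+v(p)Z_d(p)\ge\lambda Y_d(p)\qquad(d\ge1,\ p>0).\tag{12}$$

Fix $0<\lambda'<\lambda$. Choose $\eta>0$ with $\eta\lambda+\int_0^\infty v(\vartheta)<1$. Then choose $k\ge1$ with $Dv(\vartheta(k\eta))<\lambda-\lambda'$.

Split the AoC axis into blocks $(j\eta\Lambda,(j+1)\eta\Lambda]$ for $0\le j<k$, and a last block $(k\eta\Lambda,\infty)$ with index $k$. Set $p_0=1$ and $p_j=\vartheta(j\eta)$ for $j\ge1$. Set $v_j=v(p_j)$ for $j<k$, and $v_k=0$. Then $\eta\sum_jv_j<1$. By (12) and $Z_d\le DY_d$, whenever $p_j>0$,
$$X_d(p_j)+v_jZ_d(p_j)>\lambda'Y_d(p_j).\tag{13}$$

For each $j$, consider an auxiliary problem with reliability $p_j$, no renewal, and AoI capped at $M$. Idling costs $f(\delta)+v_j$ and transmitting costs $f(\delta)+E_{\rm T}+Dv_j$. This finite problem is communicating if $p_j>0$ and unichain if $p_j=0$. Its optimality equation therefore has a solution with constant gain $\gamma_j$, obtained as a limit of discounted relative values [15, Ch. 8]. That solution $h_j$ is nondecreasing. Extend it as a constant beyond $M$.

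Transmission is optimal exactly when $p_j[h_j(\delta+1)-h_j(1)]\ge E_{\rm T}+(D-1)v_j$. So $\gamma_j$ is the cost of a threshold rule or of never transmitting.

We check that $\gamma_j>\lambda'$ for large $M$. Choose $d_0$ such that the mean of $f(1),\dots,f(d_0)$ is at least $\lambda$, and let $M\ge d_0$. Rules that never deliver, and thresholds $d\ge d_0$, cost at least $\lambda$. The finitely many remaining thresholds cost more than $\lambda'$ for large $M$, by (13) and monotone convergence. Fix one such $M$ for all $j$.

On block $j$ we have $\theta_\Lambda\le p_j+o(1)$, and $h_j$ is bounded and nondecreasing. For large $\Lambda$, every idle or transmit epoch in block $j$ therefore satisfies
$$\lambda'-c(s,u)\le v_j(\tau'-\tau)+\mathbb Eh_j(\delta')-h_j(\delta),$$
where $s'=(\tau',\delta')$.

A lifetime crosses each block in a single interval of epochs, over which $h_j$ telescopes. For $j<k$, the AoC advances by at most $\eta\Lambda+D$ in that interval. Thus every policy satisfies
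$$\lambda'\mathsf L_T-\mathsf C_T\le(\mathsf N_T+1)\Big(\Lambda\eta\sum_jv_j+\kappa\Big)+\mathsf N_T(\lambda'R-\Lambda),$$
with $\kappa$ independent of $\Lambda$ and $T$. For large $\Lambda$ the coefficient of $\mathsf N_T$ is negative, so $J^*\ge\lambda'$. Letting $\lambda'\uparrow\lambda$ proves (B). ∎

## Appendix VI: Proof of Theorem 2(iii)

*The instances.* Fix large integers $k$ and $M$. Below, $\epsilon_M$ denotes a quantity that tends to zero as $M\to\infty$ with $k$ fixed, and $\kappa$ depends only on $k$ and $M$. Let $D=R=E_{\rm T}=2$ and $E_{\rm R}=\Lambda\to\infty$. Put $x_{-1}=0$ and, for $j\ge0$,
$$x_j=e^{j/k},\qquad g_j=1-1/x_j,\qquad a_j=M^{4j-2}.$$
For $0\le j\le k$, *phase* $j$ is the AoC range $(x_{j-1}\Lambda,x_j\Lambda]$. On it, $\theta=p_j=M^{-4j}$. Beyond $e\Lambda$, $\theta=0$.

Take $l=k+1$, $\mathbf C=\mathbf I$, $\mathbf R=\mathbf I/M$, and diagonal $\mathbf A$ and $\mathbf Q$. For $1\le j\le k$, let
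$$\mathbf A_{jj}=e^{-1/(2a_j)},\qquad\mathbf Q_{jj}=(g_j-g_{j-1})(1-e^{-1/a_j}),$$
and let $\mathbf A_{ll}=1$ and $\mathbf Q_{ll}=1/a_{k+1}$. Since $\bar{\mathbf P}\preceq\mathbf R$, we have $f_0\le f\le f_0+l/M$, where
$$f_0(\delta)=\sum_{j=1}^k(g_j-g_{j-1})(1-e^{-\delta/a_j})+\frac\delta{a_{k+1}}.$$
This function is increasing and concave. It is at least $1$ for $\delta\ge a_{k+1}$, and
$$|f_0(\delta)-g_j|\le\epsilon_M\qquad\text{for }M^{4j-1}\le\delta\le M^{4j+1},\quad0\le j\le k.\tag{14}$$

*An upper bound on $J^*$.* Transmit in every $M$th slot of a lifetime, and renew once the AoC exceeds $e\Lambda$. Phase $j$ lasts $(x_j-x_{j-1})\Lambda M/(M+1)$ slots, up to an error $\kappa$.

The first transmission of a lifetime succeeds surely. After it, the expected AoI in phase $j$ is at most $M/p_j=M^{4j+1}$. By Jensen's inequality and (14), the expected error cost there is at most $g_j+\epsilon_M$ per slot. The renewal slots and the slots up to the first transmission add at most $\kappa$ in error cost. Transmission energy is at most $2/M$ per slot. Hence
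$$\limsup_{\Lambda\to\infty}J^*\le\frac{1+\sum_{j=1}^kg_j(x_j-x_{j-1})}e+\epsilon_M=1-\frac{k(1-e^{-1/k})}e+\epsilon_M.\tag{15}$$

*A lower bound on $J^{\rm m}$.* Let $\pi$ be monotone. Let $j$ be the largest index in $\{1,\dots,k\}$ such that $\pi$ idles at some state in phase $j$ with $\delta\ge M^{4j}$. If there is none, let $j=0$. We bound duration minus cost over the non-renewal epochs of a lifetime.

- *Beyond $e\Lambda$.* There are no deliveries, so at most $a_{k+1}$ slots cost less than $1$. The contribution is at most $\kappa$.

- *A phase $i>j$.* Each period has fewer than $1/p_i$ idle slots in this phase. The expected number of deliveries here is $p_i$ times the expected number of transmissions. So, in expectation, idle slots outnumber transmissions by at most $1/p_i$ per lifetime. Since $E_{\rm T}=2$, the expected contribution is at most $\kappa$ per lifetime.

- *Phase $j$.* The contribution is at most its length. This is at most $\Lambda$ if $j=0$, and at most $e\Lambda/k+1$ otherwise.

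- *The phases before $j$, if $j\ge1$.* By both conditions of Definition 1, $\pi$ never transmits there with $\delta\le M^{4j}$. Of the $t\le x_{j-1}\Lambda$ slots spent there, at most $t/M+\kappa$ therefore have AoI below $M^{4j-1}$. By (14), the contribution is at most $(1-g_j+\epsilon_M)x_{j-1}\Lambda+\kappa\le(1+\epsilon_M)\Lambda+\kappa$.

Each renewal lasts two slots and costs at least $\Lambda$. From any initial state,
$$\mathsf L_T-\mathsf C_T\le(\mathsf N_T+1)\big[(1+e/k+\epsilon_M)\Lambda+\kappa\big]-\Lambda\mathsf N_T .$$
Since $\Lambda\mathsf N_T\le\mathsf C_T$, it follows that
$$J^{\rm m}\ge\big(1+e/k+\epsilon_M+\kappa/\Lambda\big)^{-1}.$$

Choose $k$ large, then $M$ large, and let $\Lambda\to\infty$. This lower bound is then arbitrarily close to $1$, and the right side of (15) is arbitrarily close to $1-1/e$. ∎
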